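# A Short Convergence Proof for an Adaptive Empirical Bayesian Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the $L_2$ rate of Deng, Zhang, Liang and Lin (2019) for latent variables learned by stochastic approximation (SA) along a stochastic gradient Langevin chain. The proof compares expectations up to telescoping sequences and ends with one scalar induction. It uses only second moments and no projection. When the law of the gradient noise does not depend on the latent variables, the original assumptions suffice. When it does, two provisos are needed, and we show that the general statement is false if either is omitted.

## 1 Introduction

Stochastic gradient Langevin dynamics (SGLD) (Welling and Teh, 2011) samples approximately from a posterior using mini-batches. Deng et al. (2019) coupled it with SA to learn the latent variables of a sparse prior during sampling. Their main theorem says that the mean-square error of these variables is of the order of the SA step size.

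Their proof follows Benveniste et al. (1990), as does the later analysis of Deng et al. (2020). It splits the noise into a martingale difference and three perturbations, unrolls the recursion with product weights, and sums by parts, using three lemmas on sequences. It also leaves a gap. Step (D3-2) involves the product of the error, its increment and a quadratic weight. This is a fourth-order quantity, while only second moments are established.

The shortest related arguments we know put a Poisson correction into the Lyapunov function (Kushner and Yin, 2003). Liu et al. (2026) do so for a fixed kernel, with bounds uniform in the state. Haque and Maguluri (2024) allow unbounded noise, but they fix the kernel, project the iterates and require what would here be fourth moments. Borkar et al. (2021) avoid projection under an exponential drift condition. None of these results covers the present setting.

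This paper makes three contributions:

- We prove the rate with no martingale decomposition, product weights, summation by parts or imported lemma.
- We close the moment gap with one elementary inequality, $x\min(1,s)\le Rs+\min(x,x^2/R)$.
- We treat noise whose law depends on the latent variables, and give counterexamples showing why the statement needs amending there.

## 2 Stochastic Gradient MCMC

Let $L(\beta,\theta)$ be the log posterior, with parameters $\beta\in\mathbb R^d$ and latent variables $\theta\in\Theta\subset\mathbb R^p$. With learning rate $\epsilon$ and inverse temperature $\tau$, the sampling step is
$$\beta_{k+1}=\beta_k+\epsilon\big(\nabla_\beta L(\beta_k,\theta_k)+\chi_k\big)+\sqrt{2\epsilon/\tau}\,\eta_k. \tag{1}$$
Here $\chi_k$ is the gradient noise, and $\eta_k$ is a standard Gaussian vector independent of $\chi_k$ and the past. We write $\Pi_\theta$ for the transition kernel of (1) with $\theta$ frozen. The initial state $(\beta_0,\theta_0)$ is square integrable.

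## 3 Empirical Bayes via Stochastic Approximation

The latent variables stay in $\Theta$, which may be unbounded, and follow
$$\theta_{k+1}=\theta_k+\omega_{k+1}H(\theta_k,\beta_{k+1}),\qquad H(\theta,\beta)=g_\theta(\beta)-\theta. \tag{2}$$
The mean field $h(\theta)$ is the stationary mean of $H(\theta,\cdot)$ under $\Pi_\theta$. As in the original analysis, the only property of the map $g$ that we use is
$$\|g_\theta(\beta)\|^2\le M^2\|\beta\|^2+B^2. \tag{3}$$

For the spike-and-slab update, (3) can be read off the formulas. Every coordinate is bounded except the scale $\sigma$. This solves $c_0\sigma^2=c_1\sigma+c_2$, where $c_0>0$ is constant, $c_1=O(\|\beta\|)$ and $c_2=O(1+\|\beta\|^2)$. Hence $\sigma\le c_1/c_0+\sqrt{c_2/c_0}$. In regression, the bound on $c_2$ presumes a predictor of at most linear growth in $\beta$.

## 4 Convergence Analysis

Differences of a bounded sequence do not affect the SA rate, so we may discard them. Poisson's equation turns the expected Markov noise into such a difference plus a remainder. We bound the remainder by a function that is quadratic near zero and linear at infinity. Linear growth lets second moments control it. Quadratic behaviour near zero, together with the drift of the chain, makes it a small multiple of the mean-square error.

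**Theorem 1** ($L_2$ convergence rate). *Let (3) and Assumptions 1–5 of Appendix A.1 hold, and let*
$$0<\epsilon<\frac{m}{4M^2(M^2+1)}. \tag{4}$$
*If the law of the gradient noise depends on $\theta$, suppose also that:*

- **(R1)** *the Lipschitz bound on $\mu_\theta$ in Assumption 5 holds for $\Pi_\theta\mu_\theta$ too;*
- **(R2)** *either Assumption 4 holds without the term $M^2\|\theta\|^2$, or Assumption 1 holds with some $\delta\le 1/2$.*

*Then there is a constant $\lambda$ such that*
$$\mathbb E\|\theta_k-\theta^*\|^2\le\lambda\,\omega_k\qquad(k\ge1).$$

The assumptions force $m\le M$, so (4) is exactly the range of learning rates in Lemma 1 of Deng et al. (2019). No proviso is needed for i.i.d. noise, or for mini-batch noise when $\theta$ enters only through the prior.

The original proof also relies on (R1), which its Proposition 3 asserts in averaged form without proof. Appendix B shows that, for maps satisfying (3), neither proviso can be deleted. Proviso (R2) costs nothing for the polynomial rates in the main text of that paper.

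**Corollary 1.** *Let $\alpha\in(0,1]$ and $\omega_k=A(k+k_0)^{-\alpha}$, with $A>\max(1,1/(2\delta))$ if $\alpha=1$. Under the hypotheses of Theorem 1 other than (R2), $\mathbb E\|\theta_k-\theta^*\|^2=O(k^{-\alpha})$.*

*Proof.* The step-size condition in Assumption 1 holds for every $\delta>0$ when $\alpha<1$, and means $2\delta A>1$ when $\alpha=1$. We may therefore replace $\delta$ by $\min(\delta,1/2)$. ∎

## 5 Conclusion

The $L_2$ rate follows from one drift inequality, Poisson's equation and a scalar induction. Truncating the Poisson remainder removes the need for higher moments or bounded iterates. Deng et al. (2019) go on to derive weak convergence of the samples from this rate under a further assumption; we have not revisited that step.

## References

- C. Andrieu, V. B. Tadić and M. Vihola (2015). On the stability of some controlled Markov chains and its applications to stochastic approximation with Markovian dynamic. *Ann. Appl. Probab.* 25.
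- A. Benveniste, M. Métivier and P. Priouret (1990). *Adaptive Algorithms and Stochastic Approximations.* Springer.
- V. Borkar, S. Chen, A. Devraj, I. Kontoyiannis and S. Meyn (2021). The ODE method for asymptotic statistics in stochastic approximation and reinforcement learning. arXiv:2110.14427.
- K. L. Chung (1954). On a stochastic approximation method. *Ann. Math. Statist.* 25.
- W. Deng, G. Lin and F. Liang (2020). A contour stochastic gradient Langevin dynamics algorithm for simulations of multi-modal distributions. arXiv:2010.09800.
- W. Deng, X. Zhang, F. Liang and G. Lin (2019). An adaptive empirical Bayesian method for sparse deep learning. *NeurIPS*; arXiv:1910.10791.
- P. W. Glynn and S. P. Meyn (1996). A Liapounov bound for solutions of the Poisson equation. *Ann. Probab.* 24, 916–931.
- S. U. Haque and S. T. Maguluri (2024). Stochastic approximation with unbounded Markovian noise: a general-purpose theorem. arXiv:2410.21704.
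- P. J. Huber (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* 35.
- H. J. Kushner and G. G. Yin (2003). *Stochastic Approximation and Recursive Algorithms and Applications.* Springer.
- X. Liu, Z. Xie and S. Zhang (2026). Almost sure convergence rates of stochastic approximation and reinforcement learning via a Poisson–Moreau drift. arXiv:2605.07104.
- M. Raginsky, A. Rakhlin and M. Telgarsky (2017). Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. *COLT*.
- M. Welling and Y. W. Teh (2011). Bayesian learning via stochastic gradient Langevin dynamics. *ICML*.

# Supplementary Material

Appendix A states the assumptions and proves Theorem 1. Appendix B gives the counterexamples, which the proof does not use.

## A Convergence Analysis

### A.1 General Assumptions

Put $V(\beta)=1+\|\beta\|^2$. The bounds below hold for all values of their arguments, and $C$ denotes a constant that may change from line to line.

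**Assumption 1** (Step size and stability). The positive sequence $\omega_k$ decreases to $0$, and $\sum\omega_k=\infty$. For some $\theta^*$ and $\delta>0$,
$$\langle\theta-\theta^*,h(\theta)\rangle\le-\delta\|\theta-\theta^*\|^2,\qquad \liminf_{k\to\infty}\Big(2\delta\frac{\omega_k}{\omega_{k+1}}+\frac{\omega_{k+1}-\omega_k}{\omega_{k+1}^2}\Big)>0.$$

**Assumption 2** (Smoothness). $\|\nabla_\beta L(\beta,\theta)-\nabla_\beta L(\beta',\theta')\|\le M\|\beta-\beta'\|+M\|\theta-\theta'\|$.

**Assumption 3** (Dissipativity). $\langle\nabla_\beta L(\beta,\theta),\beta\rangle\le b-m\|\beta\|^2$, with $m>0$ and $b\ge0$.

**Assumption 4** (Gradient noise). The law of $\chi_k$ given the past depends only on the current state $(\beta,\theta)$. It has mean zero and second moment at most $M^2\|\beta\|^2+M^2\|\theta\|^2+B^2$.

**Assumption 5** (Poisson equation). There are functions $\mu_\theta$ with
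$$\mu_\theta-\Pi_\theta\mu_\theta=H(\theta,\cdot)-h(\theta),\qquad\|\mu_\theta\|\le CV,\qquad\|\mu_\theta-\mu_{\theta'}\|\le CV\|\theta-\theta'\|.$$

These are the assumptions of Deng et al. (2019). Assumption 4 makes their Markov kernel explicit and reads their variance bound at each starting state. We do not require the $\chi_k$ to be independent.

Call the variance *uniform* if the term $M^2\|\theta\|^2$ can be dropped after enlarging $B$. This is so whenever the noise law does not depend on $\theta$, since the bound can then be evaluated at one fixed $\theta$.

### A.2 Convergence of Hidden Variables

Write
$$v=\sqrt V,\qquad v_k=v(\beta_k),\qquad \nu_\theta=\Pi_\theta\mu_\theta,\qquad H_k=H(\theta_k,\beta_{k+1}),$$
$$T_k=\theta_k-\theta^*,\qquad a_k=\mathbb E\|T_k\|^2,\qquad \Delta_k=\|\theta_{k+1}-\theta_k\|.$$

The first lemma is the usual dissipativity estimate (Raginsky et al., 2017), followed by a shortened form of the induction of Deng et al. (2019).

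**Lemma 1** (Uniform $L_2$ bound). *There is $\rho\in(0,1)$ such that*
$$\Pi_\theta V\le\rho^2V+(1-\rho^2)\,w(\theta)^2,\qquad w(\theta)^2=\frac{\|\theta\|^2}{8M^2}+C. \tag{5}$$
*If the variance is uniform, $w$ can be taken constant. Moreover,*
$$\mathbb Ev_k^2+\mathbb E\|\theta_k\|^2\le C,\qquad\mathbb E\Delta_k^2\le C\omega_{k+1}^2. \tag{6}$$

*Proof.* For unit vectors $e$, Assumptions 2 and 3 give $\langle\nabla_\beta L(0,\theta),e\rangle\le b+M$. Hence
$$\|\nabla_\beta L(\beta,\theta)\|\le M\|\beta\|+b+M. \tag{7}$$
Comparison with Assumption 3 gives $m\le M$. Expanding the square in (1),
$$\Pi_\theta V\le\rho^2V+\epsilon^2M^2\|\theta\|^2+C,\qquad\rho^2=1-2\epsilon m+3\epsilon^2M^2>0.$$
The term in $\theta$ is absent if the variance is uniform. By (4), $1-\rho^2>8\epsilon^2M^4$, which proves (5).

Suppose that $\mathbb Ev_k^2\le G$ and $\mathbb E\|\theta_k\|^2\le M^2G+B^2$. For large $G$ we have $\mathbb Ew(\theta_k)^2\le G/8+C\le G$, so $\mathbb Ev_{k+1}^2\le G$. If $\omega_{k+1}\le1$, convexity and (3) then give $\mathbb E\|\theta_{k+1}\|^2\le M^2G+B^2$. Second moments are finite at every step, so the induction can start at any such $k$. The bound on $\Delta_k$ follows from (2) and (3). ∎

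Next we apply, in elementary form, the principle that a drift condition bounds the solution of Poisson's equation (Glynn and Meyn, 1996).

**Lemma 2** (Linear growth). *On any subset of $\Theta$ where $w$ is bounded,*
$$\|\mu_\theta\|+\|\nu_\theta\|\le Cv,\qquad\|\nu_\theta-\nu_{\theta'}\|\le Cv\min(1,v\|\theta-\theta'\|).$$

*Proof.* By (5) and Jensen's inequality, $\Pi_\theta^jV\le\rho^{2j}V+C$ and $\Pi_\theta^jv\le\rho^jv+C$. The function $f=\mu_\theta-\nu_\theta$ satisfies $\|f(0)\|\le C$ and $f-f(0)=g_\theta-g_\theta(0)$, so $\|f\|\le Cv$. For every $n\ge1$,
$$\|\nu_\theta\|=\Big\|\sum_{j=1}^{n-1}\Pi_\theta^jf+\Pi_\theta^n\mu_\theta\Big\|\le C(v+n+\rho^{2n}v^2).$$
Taking $n=\lceil v(\beta)\rceil$ at each $\beta$ gives the first bound.

It remains to show that $\|\nu_\theta-\nu_{\theta'}\|\le CV\|\theta-\theta'\|$. If the noise law depends on $\theta$, this is (R1). Otherwise $\nu_\theta(\beta)=\mathbb E\bar\mu_\theta(Y_\theta)$, where
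$$\bar\mu_\theta(y)=\mathbb E\mu_\theta\big(y+\sqrt{2\epsilon/\tau}\,\eta\big),\qquad Y_\theta=\beta+\epsilon\nabla_\beta L(\beta,\theta)+\epsilon\chi,$$
with the same $\chi$ for all $\theta$. Assumption 5 gives $\|\bar\mu_\theta-\bar\mu_{\theta'}\|\le CV\|\theta-\theta'\|$. Differentiating the Gaussian density gives $\|\nabla\bar\mu_\theta\|\le CV$. Finally, $\|Y_\theta-Y_{\theta'}\|\le\epsilon M\|\theta-\theta'\|$, and by (7) both points have norm at most $C(v(\beta)+\|\chi\|)$. Since $\mathbb E\|\chi\|^2\le CV(\beta)$, the mean value inequality completes the proof. ∎

For real sequences, write $x_k\preceq y_k$ if, for some bounded sequence $\phi_k$ and some constant $C$,
$$x_k\le y_k+\phi_k-\phi_{k+1}+C\omega_{k+1}\qquad\text{for all }k.$$
Such relations can be chained, added and multiplied by positive constants. Every bounded sequence satisfies $x_k\preceq x_{k+1}\preceq x_k$.

The next lemma is the main step. Joint Lyapunov functions of the parameter and the chain appear in Andrieu et al. (2015), and our function $\psi$ is a variant of the loss of Huber (1964). We have not seen it used on the Poisson remainder.

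**Lemma 3** (Markov noise). *If the variance is uniform, then for every $\gamma>0$,*
$$\mathbb E\langle T_k,H_k-h(\theta_k)\rangle\preceq\gamma a_k.$$

*Proof.* Fix $R\ge1$ and let $\psi(x)=\min(x,x^2/R)$ for $x\ge0$. The constants written $C$ in this proof do not depend on $R$, though those hidden in $\preceq$ may. By Lemmas 1 and 2, the sequences
$$z_k=\mathbb E\langle T_k,\nu_{\theta_k}(\beta_k)\rangle,\qquad y_k=\mathbb E\,\psi(\|T_k\|v_k)$$
are bounded. Poisson's equation and conditioning on the past give
$$\mathbb E\langle T_k,H_k-h(\theta_k)\rangle=z_k-z_{k+1}+\mathbb ED_k,$$
$$D_k=\langle T_{k+1},\nu_{\theta_{k+1}}(\beta_{k+1})\rangle-\langle T_k,\nu_{\theta_k}(\beta_{k+1})\rangle.$$
Put $x=\|T_{k+1}\|v_{k+1}$ and $s=\Delta_kv_{k+1}$. By (6) and Cauchy–Schwarz, $\mathbb Es\le C\omega_{k+1}$. By Lemma 2,
$$D_k\le Cs+Cx\min(1,s)\le CRs+C\psi(x),$$
where the last step is checked separately for $x\le R$ and $x>R$. Thus
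$$\mathbb E\langle T_k,H_k-h(\theta_k)\rangle\preceq Cy_{k+1}\preceq Cy_k. \tag{8}$$

The function $\psi$ is $2$-Lipschitz and satisfies $\psi(\rho x)\le\rho\psi(x)$. Also, $u\mapsto\psi(\sqrt u)$ is increasing, concave and $(1/R)$-Lipschitz. Conditional Jensen and (5) therefore give
$$y_k\preceq y_{k+1}\preceq\mathbb E\,\psi(\|T_k\|v_{k+1})\le\mathbb E\,\psi\Big(\|T_k\|\sqrt{\rho^2v_k^2+C}\Big)\le\rho y_k+\frac CR\,a_k.$$
Hence $(1-\rho)y_k\preceq Ca_k/R$. Insert this in (8) and take $R$ large. ∎

**Proof of Theorem 1.** For every $\delta'\in(0,\delta)$,
$$\mathbb E\langle T_k,H_k\rangle\preceq-\delta'a_k. \tag{9}$$
For uniform variance this follows from Lemma 3 and Assumption 1. Appendix A.3 verifies it in the remaining case.

The step-size condition says that $(1-2\delta\omega_{k+1})\omega_k\le\omega_{k+1}-2c\,\omega_{k+1}^2$ for some $c>0$ and all large $k$. In particular, $\omega_k\le2\omega_{k+1}$ eventually. So we can fix $\delta'<\delta$ such that, for large $k$,
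$$0\le(1-2\delta'\omega_{k+1})\,\omega_k\le\omega_{k+1}-c\,\omega_{k+1}^2. \tag{10}$$

Expanding $\|T_{k+1}\|^2$ and using (6) and (9),
$$a_{k+1}\le(1-2\delta'\omega_{k+1})a_k+\omega_{k+1}(\phi_k-\phi_{k+1})+C\omega_{k+1}^2$$
with $\phi_k$ bounded. Add a constant to make $\phi_k\ge0$, and put $u_k=a_k+\omega_k\phi_k$. Since $\omega_{k+1}\le\omega_k$, for large $k$ we have
$$u_{k+1}\le(1-2\delta'\omega_{k+1})u_k+C\omega_{k+1}^2.$$
If $\lambda\ge C/c$, then by (10) the bound $u_k\le\lambda\omega_k$ implies $u_{k+1}\le\lambda\omega_{k+1}$. Enlarge $\lambda$ to cover the finitely many initial indices. Then $a_k\le u_k\le\lambda\omega_k$ for all $k\ge1$. ∎

### A.3 Variance Growing with the Hidden Variables

It remains to prove (9) when the variance is not uniform. By (R2), we may take $\delta\le1/2$. For a large radius $r$, split $T=\theta-\theta^*$ as
$$T=S+U,\qquad U=\zeta T,\qquad\zeta=\min\big(1,(\|T\|-r)_+\big).$$
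Both $S$ and $U$ are Lipschitz functions of $\theta$. A subscript $k$ denotes evaluation at $\theta_k$.

*Near $\theta^*$.* The function $S$ vanishes outside $K=\{\theta:\|T\|\le r+1\}$, and Lemma 2 applies on $K$. The proof of Lemma 3 therefore works with $S_k$ in place of $T_k$. The only new case is that $\theta_k$ or $\theta_{k+1}$ lies outside $K$. Then $S$ vanishes at that point, and $D_k\le Cs$ directly. Hence, for every $\gamma>0$,
$$\mathbb E\langle S_k,H_k\rangle\preceq-\delta\,\mathbb E\big[(1-\zeta_k)\|T_k\|^2\big]+\gamma a_k. \tag{11}$$

*Far from $\theta^*$.* Let $q(\theta,\beta)=\|U\|\sqrt{v^2+w^2}$. By concavity of the square root and (5),
$$q-\Pi_\theta q\ge\frac{1-\rho^2}{2}\|U\|\frac{v^2-w^2}{\sqrt{v^2+w^2}}\ge\frac{1-\rho^2}{2}\|U\|\,(v-\sqrt2\,w). \tag{12}$$
The second inequality uses $1\le(v+w)/\sqrt{v^2+w^2}\le\sqrt2$.

Both $F=q$ and $F=\|U\|v$ grow at most quadratically. Each changes by at most $C(v+\|\theta\|+\|\theta'\|)\|\theta-\theta'\|$ when $\theta$ is replaced by $\theta'$. By (6), the relation $\preceq$ thus holds in both directions between $\mathbb EF(\theta_k,\beta_k)$ and $\mathbb EF(\theta_k,\beta_{k+1})$. With (12), this gives
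$$\mathbb E\big[\|U_k\|v_{k+1}\big]\preceq\mathbb E\big[\|U_k\|v_k\big]\preceq\sqrt2\,\mathbb E\big[\|U_k\|w(\theta_k)\big].$$
Now (3) gives $\langle U,H\rangle\le\|U\|(Mv+B+\|\theta^*\|-\|T\|)$, and (5) gives $\sqrt2Mw\le\|T\|/2+C$. So, with $C_0$ independent of $r$,
$$\mathbb E\langle U_k,H_k\rangle\preceq\mathbb E\big[\|U_k\|(C_0-\tfrac12\|T_k\|)\big]\le-\tfrac12\mathbb E\big[\zeta_k\|T_k\|^2\big]+\frac{C_0}{r}a_k.$$
Add (11), and choose $r$ and $\gamma$ with $C_0/r+\gamma\le\delta-\delta'$. This proves (9). ∎

## B Counterexamples

Take $d=1$, $L=-\beta^2/2$, $m=M=1$, $\epsilon=0.1$ and $\tau=0.2$, so that
$$\beta_{k+1}=0.9\beta_k+0.1\chi_k+\eta_k,\qquad\beta_0=0.$$
Write $\theta=(x,t)\in\mathbb R^2$. We choose $\mu_\theta$ with second coordinate zero and set $g_\theta=\mu_\theta-\Pi_\theta\mu_\theta$. Then $h(\theta)=-\theta$, $\theta^*=0$ and $\delta=1$. The coordinate $t_k=t_0\prod_{j\le k}(1-\omega_j)$ serves as a clock. Both examples satisfy (3), (4) and Assumptions 1–5.

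### B.1 Without (R1), Convergence Can Fail

Let $\mu_\theta=(\cos\beta,0)$, $\theta_0=(0,1)$ and $\omega_k=1/(k+1)$, so that $t_k=1/(k+1)$. Let $0.1\chi$ be standard Gaussian when $1/t$ is an odd integer, and zero otherwise. The $\chi_k$ are independent and the variance is uniform, so (R2) holds.

Step $k$ adds Gaussian noise of variance $s_k$, equal to $2$ for even $k$ and $1$ for odd $k$. Thus $\beta_k$ is a centered Gaussian whose variance has different limits along even and odd $k$. Consequently $e_k=\mathbb E\cos(0.9\beta_k)$ satisfies $e_k-e_{k+1}=(-1)^kD+o(1)$ with $D\ne0$.

The first coordinate of $g_{\theta_k}(\beta_{k+1})$ has mean $e^{-s_k/2}(e_k-e_{k+1})$. Since $(k+1)x_k$ is the sum of the first $k$ of these coordinates,
$$\mathbb Ex_k\to\tfrac12D\,(e^{-1}-e^{-1/2})\ne0.$$

### B.2 Without (R2), the Rate Can Fail

Let $\omega_k=0.501/k$, and let $n$ range over the sufficiently large numbers of the form $2^{2^j}$. Put $\theta_0=(n^3,n^3)$ with probability $n^{-6}/\log n$, and $\theta_0=0$ otherwise. Then $\theta_0$ is square integrable.

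For each $n$, the values $t_0,\dots,t_n$ lie in $[n^2,n^3]$. All these values, over all $n$, are at least $1$ apart. So there is a $1$-Lipschitz function $\kappa:\mathbb R\to[0,1]$ with $\kappa(t_k)=0$ for even $k\le n$ and $\kappa(t_k)=1$ for odd $k\le n$.

Let $\mu_\theta=(\kappa(t)|\beta|,0)$. Let $\chi=\pm x$ with a fair sign when $\kappa(t)=0$, and $\chi=0$ otherwise. Then $\Pi_\theta\mu_\theta=(\kappa(t)\,\mathbb E|0.9\beta+\eta|,0)$, so (R1) holds.

Condition on $\theta_0=(n^3,n^3)$, and write $\bar x_k$ for the conditional mean of $x_k$. For even $k<n$ we have $g_{\theta_k}=0$, while the first coordinate of $g_{\theta_{k+1}}(\beta)$ is at least $0.1|\beta|-1$. The fair sign makes the conditional mean of $|\beta_{k+2}|$ at least $0.09\,\bar x_k$. Therefore
$$\bar x_{k+2}\ge\big[(1-\omega_{k+1})(1-\omega_{k+2})+0.009\,\omega_{k+2}\big]\bar x_k-1.$$
The bracketed factors lie in $(0,1)$. Their product over even $k<n$ is of order $n^{-0.501\times0.9955}$, and $0.501\times0.9955<0.499$. Hence $\bar x_n\ge c\,n^{3-0.499}-n$. Removing the conditioning gives, for large $n$,
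$$\mathbb E\|\theta_n\|^2\ge c'\,n^{-0.998}/\log n,$$
which is not $O(\omega_n)$.
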